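# Free Subgraph Guarantees for Max k-Cut and the Spectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every weighted graph has a $k$-coloring in which at most a $1/k$ fraction of the weight is monochromatic. We ask which subgraphs $H$ can be required to be properly colored without weakening this bound for the remaining edges, whatever their weights. Let $\lambda$ be the spectral radius of $H$ and $d\le\lambda$ its degeneracy. We show that $k\ge\lambda+1$ is necessary and that $k\ge\lambda+150\sqrt{d\lambda}$ is sufficient. This determines the number of colors within a constant factor for every $H$, and asymptotically when $d=o(\lambda)$. Under the sufficient condition, $H$ even has a random proper coloring in which any two non-adjacent vertices receive independent uniform colors. The same algorithm shows that, for unions of $t$ trees and $k\ge 2400t$, the worst-case monochromatic fraction is $1/(k-t)+O(t^2/k^3)$.

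## 1 Introduction

Suppose that $k$ frequencies, or *colors*, are to be assigned to the transmitters of a radio network. Interference is described by a weighted graph $G$, and we pay the weight of each edge whose ends receive the same color. A random assignment pays a $1/k$ fraction of the total weight on average, and large cliques show that nothing better can be promised.

Kann, Lagergren and Panconesi [7] added the requirement that a given subgraph $H$ be properly colored. They bounded the monochromatic fraction of $G\setminus H$ by $1/(k-d)$ when $H$ is $d$-inductive with $d<k$, and hence by $1/(k-2t+1)$ when $H$ is a union of $t\le k/2$ trees. They also found that the fraction $1/k$ is still attainable when $H$ has maximum degree at most $\log_2k-1$.

In this last case the guarantee costs nothing. Call $H$ *free* for $k$ colors if the fraction $1/k$ is attainable for every weighted graph $G$ containing $H$. Which graphs are free? The maximum degree cannot tell: a clique on $k+1$ vertices is not free, while we shall see that for large $k$ a star with nearly $k^2$ leaves is. The relevant parameter is the largest eigenvalue $\lambda$ of the adjacency matrix of $H$. With $d\le\lambda$ denoting the degeneracy of $H$, our results are as follows.

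- If $k<\lambda+1$, then $H$ is not free (Lemma 2).
- If $k\ge\lambda+150\sqrt{d\lambda}$, then $H$ is free. Moreover, it has a random proper $k$-coloring in which the colors of any two non-adjacent vertices are uniform and independent (Theorem 11). This applies whenever $\lambda\le k/151$, and in particular when the maximum degree is at most $k/151$.
- If $t=o(k)$, every union of $t$ trees with maximum degree at most $(1-o(1))k^2/(4t)$ is free. For $t=1$ the constant $4$ is optimal (Corollary 12).
- If $k\ge2400t$, the worst-case fraction for unions of $t$ trees of unrestricted degree lies between $1/(k-t)$ and $1/(k-t)+1100t^2/k^3$ (Theorem 14). For $t=o(k)$, the true excess over $1/k$ is thus $(1+o(1))t/k^2$, against the bound $(1+o(1))(2t-1)/k^2$ of [7].

The first two items locate the threshold at $(1+o(1))\lambda$ colors whenever $d=o(\lambda)$. This covers all trees and planar graphs whose maximum degree tends to infinity. Some hypothesis is needed for such a conclusion, since there are dense graphs that are not free for $1.2\lambda$ colors (Lemma 3). We have not optimized the constants, and we do not know whether the error term in the last item is necessary.

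How does this compare with earlier work? To our knowledge, the logarithmic bound of [7] is the best published degree condition that gives the fraction $1/k$ for general graphs. The optimization problem reappeared as *robust coloring* [13], which has mainly been studied computationally. The spread colorings of Ashvinkumar and Kenney [1] give the fraction $O(1/k)$ for maximum degree below $k$, but they lose a constant factor.

The $1$-dependent colorings of Holroyd and Liggett [6] make any two non-adjacent *sets* of vertices independent. That requires more than $\Delta$ colors on the $\Delta$-regular tree [6, Proposition 7]. By Theorem 11, $(2+o(1))\sqrt\Delta$ colors give pairwise independence on each of its finite subtrees. Kuna, Lebowitz and Speer [9] construct point processes with prescribed pair correlations. These correspond to a single color class, and their sufficient condition corresponds to a bound on the maximum degree. Lemmas 2 and 3 are versions of two classical necessary conditions recalled in [9], covariance positivity and Yamada's integrality condition. Finally, $\lambda+1$ is Wilf's upper bound on the chromatic number [12]. Here it appears as a lower bound.

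Our algorithm gives each vertex a probability distribution on the colors and lets these distributions evolve as martingales. This idea is used in Johansson's coloring method (see [11]) and in the list sequential sampling of Bondesson and Thorburn [2]. Two vertices with a common neighbor become positively correlated, and we cancel this by making them repel each other slightly. The repulsion creates further correlations, which must be cancelled in turn. The main point is that all the corrections obey a Cholesky-type recursion, which stays bounded almost up to $\lambda=k$.

Comment: the colorings attaining the stated fractions are found deterministically in time polynomial in $k$ and the number of vertices. Time is measured in arithmetic operations on real numbers, including comparisons and square roots.

## 2 Preliminaries

Graphs are finite and simple. We regard $H$ as a spanning subgraph of $G$, with $n$ vertices and at least one edge. Then $G\setminus H$ is described by nonnegative weights on the non-adjacent pairs of $H$. Their sum is denoted by $W$.

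**Definition 1.** Let $f_k(H)$ be the least $f\ge0$ such that, for every choice of weights, some proper $k$-coloring of $H$ has monochromatic weight at most $fW$. If $H$ is not $k$-colorable, put $f_k(H)=\infty$. We call $H$ *free* for $k$ colors if $f_k(H)\le1/k$.

To prove $f_k(H)\le f$, it is enough to find a random proper coloring in which each non-adjacent pair is monochromatic with probability at most $f$.

A graph is *$d$-inductive* if its vertices can be ordered so that each has at most $d$ earlier neighbors. The least such $d$ is its *degeneracy*. The largest adjacency eigenvalue of $H$ is written $\lambda(H)$. It is at most the maximum degree, and at least the average degree of any subgraph. In particular it is at least the degeneracy.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $e_1,\dots,e_k$ for the unit vectors of $\mathbb R^k$.

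## 3 Subgraphs of small spectral radius

### 3.1 Too few colors

We begin with two obstructions to freeness.

**Lemma 2.** *If $k<\lambda(H)+1$, then $H$ is not free for $k$ colors.*

*Proof.* Let $x$ be a nonnegative unit eigenvector for $\lambda=\lambda(H)$, and give the non-adjacent pair $uv$ the weight $x_ux_v$. Then $(\sum_vx_v)^2=1+\lambda+2W$. If a proper coloring has classes $V_1,\dots,V_k$ and monochromatic weight $m$, then
$$1+2m=\sum_{i=1}^k\Big(\sum_{v\in V_i}x_v\Big)^2\ge\frac{1+\lambda+2W}{k}>1+\frac{2W}k .$$
Hence $m>W/k$. ∎

**Lemma 3.** *A $5r$-regular graph on $8r$ vertices is not free for $6r=1.2\lambda$ colors.*

*Proof.* Give weight one to each of the $4r(3r-1)$ non-adjacent pairs. A proper coloring with $6r$ colors makes at least $8r-6r=2r$ of them monochromatic. The fraction is therefore at least $1/(6r-2)$. ∎

### 3.2 Two ways to update a palette

This subsection describes how an uncolored vertex reacts when another vertex receives its color. We assume $k\ge24$.

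**Definition 4.** A *palette* is a probability vector $p\in\mathbb R^k$. It is *flat* if no entry exceeds $3/(2k)$. Its *imbalance* is
$$D(p)=k\|p\|^2-1=\frac1k\sum_i(kp(i)-1)^2 .$$
An *update* of $p$ against a palette $q$ is a family of vectors $\delta_1,\dots,\delta_k$ such that

- (U1) each $p+\delta_i$ is a palette;
- (U2) $\sum_iq(i)\delta_i=0$;
- (U3) $\delta_i(i)\le0$, and $\delta_i(j)\ge0$ for $j\ne i$.

When a color $i$ is drawn from $q$, we replace $p$ by $p+\delta_i$. By (U2), the mean of $p$ does not change.

The *hard update* removes the drawn color from $p$. To redistribute its mass we use the formula of Brewer [3] and Durbin [4] for sampling two distinct units.

**Lemma 5.** *For flat palettes $p$ and $q$, there is an update such that $p(i)+\delta_i(i)=0$ for all $i$, $\delta_i(j)\le(4/k)p(j)$ for all $j\neq i$, and*
$$\sum_iq(i)\|\delta_i\|^2\le\frac1{k^2}\Big(1+\frac4k\Big)\Big(1+D(q)+\frac52D(p)\Big).$$

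*Proof.* Let $M=\langle p,q\rangle$. Expanding $\sum_i(\frac3{2k}-p(i))(\frac3{2k}-q(i))\ge0$ gives $M\ge3/(4k)$. Hence
$$p(i)q(j)/M\le3/k\qquad\text{for all }i,j. \tag{1}$$
Put
$$\mu_i=\frac{p(i)q(i)}M,\qquad h_i=\frac1{1-2\mu_i},\qquad Z=1+\sum_j\mu_jh_j .$$
Then $\sum_i\mu_i=1$, $1\le h_i\le4/3$ and $Z\ge2$. Define $T(i,i)=0$, and $T(i,j)=\mu_j(h_i+h_j)/Z$ for $j\ne i$. The rows of $T$ sum to one, because
$$\sum_{j\ne i}\mu_j(h_i+h_j)=(1-\mu_i)h_i+(Z-1)-\mu_ih_i=Z .$$
Also $\mu_iT(i,j)=\mu_jT(j,i)$, so $\sum_i\mu_iT(i,j)=\mu_j$. It follows that
$$\delta_i=p(i)\Big(\sum_jT(i,j)e_j-e_i\Big)$$
satisfies (U1)–(U3), and that $p(i)+\delta_i(i)=0$.

Since $T(i,j)\le\frac43\mu_j$, inequality (1) gives both $p(i)T(i,j)\le(4/k)p(j)$ and $T(i,j)\le4/k$. The latter implies $\|\delta_i\|^2\le(1+4/k)p(i)^2$.

Finally, write $kq(i)=1+\alpha_i$ and $kp(i)=1+\beta_i$. The $\alpha_i$ and the $\beta_i$ each sum to zero, and $\alpha_i\le1/2$. Using $2\alpha_i\beta_i\le\alpha_i^2+\beta_i^2$, we get
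$$k^2\sum_iq(i)p(i)^2=1+\frac1k\sum_i\big(2\alpha_i\beta_i+\beta_i^2+\alpha_i\beta_i^2\big)\le1+D(q)+\frac52D(p).\qquad∎$$

The *soft update* of *strength* $\nu$ only makes the drawn color slightly less likely. It acts on the set
$$S=\{i:|kp(i)-1|\le1/3\}.$$
Let $q_S$ be $q$ with the entries outside $S$ set to zero, and let $s=\sum_{i\in S}q(i)$. If $s>0$, put
$$\delta_i=\nu\,(q_S/s-e_i)\ \text{ for }i\in S,\qquad\delta_i=0\ \text{ for }i\notin S,$$
and call $\eta=s-\|q_S\|^2/s$ the *efficiency*. If $s=0$, all $\delta_i$ and $\eta$ are zero. Note that $\eta$ does not depend on $\nu$.

**Lemma 6.** *Let $p$ and $q$ be flat palettes and let $0\le\nu\le1/(15k)$. The soft update satisfies (U1)–(U3). It leaves zero entries unchanged, and any entry that it increases ends at most at $7/(5k)$. Moreover,*
$$\sum_iq(i)\|\delta_i\|^2\le\nu^2,\qquad\sum_iq(i)\delta_i(i)=-\nu\eta,\qquad\eta\ge1-14D(p)-\frac2k .$$

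*Proof.* Only entries in $S$ change, each by at most $\nu$. They start in $[\frac2{3k},\frac4{3k}]$, so they end in $[0,\frac7{5k}]$. Each $\delta_i$ has coordinate sum zero, which gives (U1). Properties (U2) and (U3) are immediate. Direct expansion gives $\sum_iq(i)\delta_i(i)=-\nu\eta$ and $\sum_iq(i)\|\delta_i\|^2=\nu^2\eta\le\nu^2$.

By the definition of $D(p)$, at most $9kD(p)$ colors lie outside $S$. As $q$ is flat, we have $s\ge1-\frac{27}2D(p)$ and $\eta\ge s-\frac3{2k}$. ∎

### 3.3 Algorithm for layered subgraphs

We state the algorithm in a form that also serves in Section 4. Number the vertices $1,\dots,n$ and divide them into intervals, called *layers*. For the main theorem there will be only one layer. Let $H_0$ consist of the edges of $H$ inside layers, and let $A$ be its adjacency matrix. We are given numbers $d\ge1$, $b$, $\ell$ and $\sigma$ such that:

- (i) each vertex has at most $d$ earlier neighbors in $H$, of which at most $b$ lie in earlier layers;
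- (ii) $\lambda(H_0)\le\ell$;
- (iii) $0<\sigma\le1/100$ and $k\ge\rho^2(\ell+d/\sigma)$, where $\rho=1+20\sigma$.

Condition (iii) implies
$$k\ge100d,\qquad \frac1k\le\sigma,\qquad\rho^2\le1+44\sigma\le1.44,\qquad1-16\sigma\ge\frac1\rho. \tag{2}$$

**The Algorithm.** We give a randomized version first and remove the randomness after the analysis.

1. Compute the strictly lower triangular matrix $N$ defined by
$$N_{vu}=\frac{\rho^2}kA_{vu}+\sum_{y<u}N_{uy}N_{vy}\qquad(u<v). \tag{3}$$
2. Give every vertex $v$ the uniform palette $p_v$.
3. For $y=1,\dots,n$ perform *round $y$*:
   - (a) Let $q=p_y$. Draw the color $c(y)$ from $q$ and set $p_y:=e_{c(y)}$.
   - (b) For each neighbor $v>y$ of $y$ in $H$, apply to $p_v$ the hard update against $q$ with drawn color $c(y)$.
   - (c) For each non-neighbor $v>y$, do the same with the soft update of strength $\nu_{vy}=N_{vy}/\rho$.

The entries of $N$ are nonnegative. By induction on $u$, we have $N_{vu}=0$ when $u$ and $v$ lie in different layers. For $y<v$, put
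$$a_{vy}=\begin{cases}N_{vy}/\rho&\text{if $y$ and $v$ lie in the same layer,}\\ \rho/k&\text{if they lie in different layers and are adjacent,}\\0&\text{otherwise.}\end{cases}$$
This number will bound the effect of round $y$ on $p_v$. The next lemma is the only place where the spectral hypothesis is used.

**Lemma 7.** *For every $v$ we have $\sum_{y<v}a_{vy}^2\le\sigma/k$. Every strength used by the algorithm is at most $\rho\sigma/k$, and hence at most $1/(15k)$.*

*Proof.* Let $B=(\rho^2/k)A$, $L=I-N$ and $\varepsilon=1-\rho^2\ell/k>0$. By (3), the off-diagonal entries of $LL^{T}$ are those of $-B$. Its diagonal entries are at least one. So, in the positive semidefinite order,
$$LL^{T}\succeq I-B\succeq\varepsilon I .$$

Fix $v>1$, and let $L'$ be the principal submatrix of $L$ on $\{1,\dots,v-1\}$. As $L$ is lower triangular, $L'L'^{T}$ is a principal submatrix of $LL^{T}$. Thus all singular values of the square matrix $L'$ are at least $\sqrt\varepsilon$. For the vector $x=(N_{vu})_{u<v}$, equation (3) says that $L'x=(B_{vu})_{u<v}$. If $v$ has $d_0$ earlier neighbors in its own layer, it follows that
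$$\varepsilon\|x\|^2\le\|L'x\|^2=\rho^4d_0/k^2 .$$
The vertex $v$ has at most $d-d_0$ neighbors in earlier layers. Hence, by (iii),
$$k\sum_{y<v}a_{vy}^2\le\frac{\rho^2d_0}{\varepsilon k}+\frac{\rho^2(d-d_0)}k\le\frac{\rho^2d}{k-\rho^2\ell}\le\sigma .$$

In particular, every row of $N$ has squared norm at most $\rho^2\sigma/k$. For non-adjacent $u<v$, the entry $N_{vu}$ is the inner product of rows $u$ and $v$. By Cauchy–Schwarz, $\nu_{vu}\le\rho\sigma/k$. ∎

The next two lemmas and their proofs remain valid for any non-random strengths with $0\le\nu_{vy}\le N_{vy}/\rho$. We use this in Section 3.4.

**Lemma 8.** *The palettes of uncolored vertices stay flat, so all updates are defined. The resulting coloring is proper on $H$.*

*Proof.* We claim that after an uncolored vertex has received $r$ hard updates, its entries are at most $\frac7{5k}(1+4/k)^r$. Since $r\le d\le k/100$, this is at most $\frac7{5k}e^{0.04}<\frac3{2k}$. So if the claim holds before a round, Lemmas 5 and 6 apply, and they show that it holds after the round.

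If $y<v$ are adjacent, round $y$ sets $p_v(c(y))$ to zero. Neither kind of update changes a zero entry, so $c(v)\ne c(y)$. ∎

Let $X_{vy}$ be the change of $p_v$ in round $y$. Thus $X_{yy}=e_{c(y)}-q$, and $X_{vy}=0$ for $v<y$. Let $\Gamma_y(u,v)$ be the expectation of $\langle p_u,p_v\rangle$ after round $y$. Each change has mean zero given the earlier rounds, so
$$\Gamma_0(u,v)=\frac1k,\qquad\Gamma_y(u,v)=\Gamma_{y-1}(u,v)+\mathbb E\langle X_{uy},X_{vy}\rangle,\qquad\Gamma_n(u,v)=\Pr[c(u)=c(v)]. \tag{4}$$

**Lemma 9.** *Let $y<v$. Then $\mathbb E\|X_{vy}\|^2\le\min(a_{vy},\rho/k)^2$, and $\mathbb E\,D(p_v)\le\sigma$ after round $y$. If $y$ and $v$ are non-adjacent, the efficiency $\eta_{vy}$ of the corresponding soft update satisfies $\mathbb E\,\eta_{vy}\ge1/\rho$.*

*Proof.* We use induction on $y$. Before round $y$, both $q=p_y$ and $p_v$ have expected imbalance at most $\sigma$. For $y=1$ this holds because they are uniform.

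If $y$ and $v$ are adjacent, then $a_{vy}\ge\rho/k$, and Lemma 5 with (2) gives
$$\mathbb E\|X_{vy}\|^2\le(1+4\sigma)(1+\tfrac72\sigma)/k^2\le\rho^2/k^2 .$$
If they are not, Lemma 6 gives $\mathbb E\|X_{vy}\|^2\le\nu_{vy}^2$, and $\nu_{vy}\le\min(a_{vy},\rho/k)$ by Lemma 7. Lemma 6 also gives $\mathbb E\,\eta_{vy}\ge1-16\sigma\ge1/\rho$.

Finally, by (4) and Lemma 7, after round $y$ we have
$$\mathbb E\,D(p_v)=k\Gamma_y(v,v)-1=k\sum_{z\le y}\mathbb E\|X_{vz}\|^2\le k\sum_{z<v}a_{vz}^2\le\sigma.\qquad∎$$

**Lemma 10.** *Each non-adjacent pair is monochromatic with probability at most $1/k+\rho^2b/k^2$.*

*Proof.* Let $u<v$ be non-adjacent. By (U2) and Lemma 6,
$$\mathbb E\langle X_{uu},X_{vu}\rangle=\mathbb E\,X_{vu}(c(u))=-\nu_{vu}\,\mathbb E\,\eta_{vu}.$$
Hence (4) becomes
$$\Pr[c(u)=c(v)]=\frac1k+C_{uv}-\nu_{vu}\,\mathbb E\,\eta_{vu},\qquad\text{where }C_{uv}=\sum_{y<u}\mathbb E\langle X_{uy},X_{vy}\rangle. \tag{5}$$

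We bound each term of $C_{uv}$ by Cauchy–Schwarz and Lemma 9. If $y$ lies in the layer of $v$, then so does $u$, and the term is at most $N_{uy}N_{vy}/\rho^2$. By (3), these terms add up to at most $N_{vu}/\rho^2$. If $y$ lies in an earlier layer than $v$, the term vanishes unless $y$ is adjacent to $v$, and then it is at most $\rho^2/k^2$. Therefore
$$C_{uv}\le N_{vu}/\rho^2+\rho^2b/k^2. \tag{6}$$
Since $\nu_{vu}=N_{vu}/\rho$ and $\mathbb E\,\eta_{vu}\ge1/\rho$, the quantity subtracted in (5) is at least $N_{vu}/\rho^2$. ∎

As for the running time, step 1 takes $O(n^3)$ operations and each update takes $O(k)$. The randomized algorithm thus runs in time $O(n^3+kn^2)$.

To derandomize it, we use the support reduction method of Koller and Megiddo [8]. Call the list of all $n$ palettes a *state*, and keep an explicit probability distribution on states. In each round, replace every state by its at most $k$ successors. Then use Carathéodory's theorem to move the distribution onto at most $n^2+1$ of these states without changing the matrix $\Gamma_y$. This takes polynomial time by Gaussian elimination.

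Lemma 8 holds state by state. Lemmas 9 and 10 carry information from one round to the next only through $\Gamma_y$, so they are unaffected. We end with a distribution on at most $n^2+1$ proper colorings that satisfies Lemma 10, and we output the coloring of least monochromatic weight. The list of colorings does not depend on the weights.

### 3.4 Probability exactly 1/k

We now run the algorithm with a single layer.

**Theorem 11.** *Let $H$ have spectral radius $\lambda$ and degeneracy $d\ge1$, and let $k\ge\lambda+150\sqrt{d\lambda}$.*

*(a) $H$ is free for $k$ colors. Given the weights, a proper coloring of monochromatic weight at most $W/k$ can be found in deterministic polynomial time.*

*(b) $H$ has a random proper $k$-coloring in which the color of each vertex is uniform and the colors of any two non-adjacent vertices are independent.*

*Proof.* Order the vertices so that each has at most $d$ earlier neighbors. Use one layer, so that $b=0$. Define $\ell$ by $k=\ell+150\sqrt{d\ell}$. Then $\ell\ge\lambda\ge d$. Put $\sigma=\frac1{100}\sqrt{d/\ell}$. Then $\sigma\le1/100$, so $\rho^2\le1+44\sigma\le1.44$ and
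$$\rho^2(\ell+d/\sigma)\le\ell+0.44\sqrt{d\ell}+144\sqrt{d\ell}\le k .$$
Conditions (i)–(iii) hold. Part (a) follows from Lemmas 8 and 10 and the derandomization.

For (b) we lower the strengths, one round at a time. Suppose that they have been fixed, within the allowed range, for all rounds before $u$. Let $v>u$ be non-adjacent to $u$. The numbers $C_{uv}$ and $\mathbb E\,\eta_{vu}$ are already determined.

For $y<u$, property (U3) says that $X_{uy}$ and $X_{vy}$ are both nonpositive in coordinate $c(y)$ and nonnegative elsewhere. Hence $C_{uv}\ge0$. The proof of (6) applies to the lowered strengths as well, and gives $C_{uv}\le N_{vu}/\rho^2$. By Lemma 9, the choice
$$\nu_{vu}=C_{uv}/\mathbb E\,\eta_{vu}$$
therefore lies in $[0,N_{vu}/\rho]$. By (5), it makes $\Pr[c(u)=c(v)]$ exactly $1/k$.

At the end, apply a uniformly random permutation to the colors. For non-adjacent $u$ and $v$, the law of $(c(u),c(v))$ is then uniform on the diagonal of $[k]^2$ and uniform off it. The diagonal has mass $1/k$, so the law is uniform on $[k]^2$. ∎

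## 4 Unions of trees

In this section $H$ is a union of $t$ forests. Each of its subgraphs on $m\ge1$ vertices has fewer than $tm$ edges, so $H$ is $(2t-1)$-inductive, as observed in [7]. We first give a degree condition under which $H$ is free. We then bound the loss when the degrees are unrestricted.

### 4.1 Degrees below $k^2/(4t)$

**Corollary 12.** *Let $0<\varepsilon<1$ and $k\ge180000\,t/\varepsilon^2$. Every union of $t$ forests with maximum degree $\Delta\le(1-\varepsilon)k^2/(4t)$ is free for $k$ colors. On the other hand, for every $k$ and every $\Delta>1+(k-1)^2/4$, some tree of maximum degree $\Delta$ is not free for $k$ colors.*

*Proof.* We use a standard eigenvalue estimate (see Hayes [5]). Orient the edges of each forest towards roots. The adjacency matrix of $H$ can then be written $R+R^{T}$, where $R$ is a $0/1$ matrix with row sums at most $t$ and column sums at most $\Delta$. The operator norm of $R$ is at most $\sqrt{t\Delta}$, so
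$$\lambda\le2\sqrt{t\Delta}\le(1-\varepsilon/2)k .$$
Also $150\sqrt{d\lambda}\le150\sqrt{2tk}\le\varepsilon k/2$. Theorem 11 therefore applies.

For the second statement, take the complete $(\Delta-1)$-ary tree of depth $h$. The vector equal to $(\Delta-1)^{-j/2}$ at depth $j$ has Rayleigh quotient $2\sqrt{\Delta-1}\cdot h/(h+1)$. This exceeds $k-1$ for large $h$, and Lemma 2 applies. ∎

### 4.2 Unrestricted degrees

By Lemma 10, only edges between layers contribute to the excess over $1/k$. We therefore look for layers in which each vertex has little more than $t$ neighbors in earlier layers. Lasoń, Bosek, Gutowski and Przybyło [10] prove a related result: a union of $t$ forests becomes $t$-inductive once a subgraph of maximum degree $t-1$ is removed. We need the removed edges to lie inside layers, which the following peeling argument ensures.

**Lemma 13.** *Let $H$ be a union of $t$ forests, let $k>4t$, and put $b=t/(1-4t/k)$. In polynomial time, the vertices can be divided into ordered layers so that each layer induces maximum degree at most $k/2$ and each vertex has at most $b$ neighbors in earlier layers.*

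*Proof.* Let $T$ start as the set of vertices of degree greater than $k/2$. There are at most $4tn/k<n$ of them. While some vertex outside $T$ has more than $b$ neighbors in $T$, add it to $T$.

If every vertex ended up in $T$, then $H$ would have more than $b(1-4t/k)n=tn$ edges. So some vertices remain outside $T$. Each has degree at most $k/2$ and at most $b$ neighbors in $T$. Make them the last layer, and repeat with the subgraph induced by $T$. ∎

**Theorem 14.** *Let $t\ge1$ and $k\ge2400t$. Every union $H$ of $t$ forests satisfies*
$$f_k(H)\le\frac1k+\frac t{k^2}+\frac{1100\,t^2}{k^3}\le\frac1{k-t}+\frac{1100\,t^2}{k^3},$$
*and a coloring within this bound can be found in deterministic polynomial time. The supremum of $f_k(H)$ over unions of $t$ spanning trees is at least $1/(k-t)$.*

*Proof.* Take the layers of Lemma 13. Order each layer so that every vertex has at most $2t-1$ earlier neighbors in it. Since $b\le2t$, conditions (i) and (ii) hold with $d=4t$ and $\ell=k/2$. Put $\sigma=24t/k\le1/100$. Then
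$$\rho^2(\ell+d/\sigma)\le1.44\,(k/2+k/6)\le k,$$
so (iii) holds too. Moreover,
$$\rho^2b\le t\,\frac{1+1056\,t/k}{1-4t/k}\le t\Big(1+\frac{1100\,t}k\Big).$$
The upper bound and the algorithm now follow from Section 3.3.

For the lower bound, join a clique on $t$ vertices completely to an independent set of $m$ vertices. This graph is the union of the $t$ spanning stars centered in the clique. Give weight one to every pair in the independent set. A proper coloring uses at most $k-t$ colors on that set. By convexity, the monochromatic fraction is at least
$$\frac{m/(k-t)-1}{m-1},$$
which tends to $1/(k-t)$ as $m$ grows. ∎
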